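\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\on}[1]{#1_{\shortparallel}}
\newcommand{\off}[1]{#1_{\perp}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\ct}{\mathcal{T}_\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}

\title{On-Manifold Inseparability Collapses the Decision Boundary\\ onto the Data Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two classes may overlap in their high-variance (on-manifold) features and separate only with the help of low-variance (off-manifold) ones. It has been proposed that such data cause adversarial vulnerability because clean training converges too slowly. We prove that, under gradient flow, convergence itself causes the vulnerability. Take any bounded, linearly separable distribution that is on-manifold inseparable, scale its off-manifold features by $\epsilon$, and train a two-layer leaky ReLU network of any fixed width. At every fixed loss level below the best on-manifold loss, the decision boundary passes within $o(1)$ of every point of the data manifold as $\epsilon\to0$. A single direction then fools every input, however small the overlap. Yet when a linear on-manifold rule handles most of the data, the same trajectory is at first robust on most inputs, at a radius independent of $\epsilon$. On a finite sample the collapse is permanent, and the limiting robust radius of every training point is $\Theta(\epsilon)$. This derives, for flat manifolds, the boundary postulated by the dimpled manifold model. At every depth, we show that all KKT points of the max-margin problem put a vanishing share of their first-layer weight on the on-manifold features. With one off-manifold feature, the boundary of a wide max-margin network of any depth collapses if and only if the classes meet on the manifold.
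\end{abstract}

\section{Introduction}

Accurate neural networks can be fooled by very small changes to their inputs \citep{szegedy}. A leading explanation starts from the observation that data lie close to a low-dimensional manifold. Its most concrete form is the \emph{dimpled manifold model} of \citet{shamir}. In this model, training does not build a wall across the manifold between the classes. It lays the decision boundary \emph{along} the manifold, so that every input is a short perpendicular step from the other class. The model is supported by experiments, but it is not understood when or why training should produce such a boundary.

\citet{haldar} identified a property of the data that turns out to be decisive. They call high-variance features on-manifold and low-variance features off-manifold, and they study data that are separable in the ambient space but not by the on-manifold features alone. For linear models they argue that the loss quickly reaches a floor set by the overlap, and then falls slowly because of ill-conditioning. They attribute vulnerability to this slow phase, and expect training that completes it to be robust.

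We determine what completing that phase does to a nonlinear network. On-manifold inseparability does cause vulnerability, but the mechanism is the reverse of the proposed one: passing the floor forces the boundary onto the manifold.

In the illustration of \citet{haldar}, wing length separates most birds from most insects, and the beak is needed only for rare cases such as hummingbirds. Suppose the beak is a faint feature, of size $\epsilon$. Then every accurate classifier is vulnerable on hummingbirds. Nothing forces it to be vulnerable on eagles, and early in training it is not. We show that by the time the network has learned the hummingbirds, it has lost its robustness on the eagles too.

Our contributions are summarized by three informal theorems, in which $\epsilon$ is the scale of the off-manifold features.

\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:finite}]
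On any linearly separable distribution that is on-manifold inseparable, gradient flow on a two-layer leaky ReLU network passes the loss floor only by moving its boundary to within $o(1)$ of the whole manifold. On a finite sample the boundary stays there, and its limiting distance from every training point is $\Theta(\epsilon)$.
\end{theorem}

\begin{theorem}[Informal version of Theorem \ref{thm:early}]
If a linear on-manifold rule has a margin on all but a fraction $\nu$ of the data, then the same trajectory is first robust on all but an $O(\nu)$ fraction, at a radius independent of $\epsilon$.
\end{theorem}

\begin{theorem}[Informal version of Theorems \ref{thm:deepkkt} and \ref{thm:deep}]
At any depth, on-manifold inseparability makes the first layer of every KKT point of the max-margin problem almost entirely off-manifold. With one off-manifold feature, wide max-margin networks are vulnerable everywhere if the classes meet on the manifold, and robust everywhere if they do not.
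\end{theorem}

\section{Related Works}

\paragraph{Vulnerability and the manifold hypothesis:}
\citet{tanay} observed that a linear boundary can tilt along low-variance directions at little cost in accuracy, and \citet{shamir} proposed the nonlinear picture. \citet{melamed} prove that two-layer networks trained on a subspace of high codimension have off-manifold adversarial examples. There the off-manifold weights keep their random initial values, and small initialization or weight decay reduces the effect. \citet{haldargap} relate vulnerability to the gap between ambient and intrinsic dimension. A recent preprint \citep{brittle} derives brittleness from statistics of natural images, including their approximate low dimensionality. In our setting the off-manifold weights are learned, one off-manifold dimension suffices, and no randomness is involved.

\paragraph{Implicit bias and robustness:}
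Gradient flow on a homogeneous network that fits the data converges in direction to a KKT point of the max-margin problem \citep{lyu,ji}. \citet{vardi} and \citet{frei} show that these points are non-robust for two-layer networks on nearly orthogonal points or clusters. The loss of robustness in those results is driven by the dimension or the number of clusters. Ours is unbounded in fixed dimension and needs no orthogonality. \citet{smorodinsky} prove slow convergence to a robust limit for two neurons and two points, in line with the view of \citet{haldar}.

\paragraph{Non-robust features and early stopping:}
\citet{tsipras} and \citet{ilyas} attribute vulnerability to weak but predictive features. Interpolation is known to hurt robustness in high-dimensional linear models \citep{donhauser} and in kernel regression with noise \citep{hou}. Our labels are noiseless, and the vulnerability is not forced by a trade-off with accuracy (Example \ref{ex:cubes}).

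\medskip
To our knowledge, this is the first proof that training a nonlinear network drives its boundary onto the whole data manifold for a general class of distributions.

\section{Problem Setup}

\subsection{Notation}
Following \citet{haldar}, the subscripts $\shortparallel$ and $\perp$ mark on-manifold and off-manifold objects. The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices, and $\partial$ is the Clarke subdifferential. Positive constants $c,C$ may change from line to line and never depend on $\epsilon$ or on time. The \emph{robust radius} of $f$ at $(x,y)$ is $\inf\{\norm{x'-x}: yf(x')\le0\}$.

\subsection{Assumption on Data Distribution}
Fix a distribution $P$ of triples $(u,z,y)\in\R^d\times\R^g\times\{\pm1\}$ with $\norm u\le1$ and $\norm z\le1$. For $0<\epsilon\le1$, the input is
\[
x=(\on x,\off x)=(u,\epsilon z).
\]
The data thus lie in the slab $\ct=\{\norm{\on x}\le1,\ \norm{\off x}\le\epsilon\}$. The number $\epsilon$ plays the role of the ratio of off-manifold to on-manifold standard deviations. It scales the whole off-manifold spread, including the gap between the class means. One coordinate of $u$ may be a nonzero constant, which supplies biases. We call $P$ a \emph{finite sample} if it is uniform on $n$ triples.

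\begin{description}
\item[(A1) Linear separability.] There are $\beta\in\R^d$, a unit vector $\mu\in\R^g$ and $\gamma\in(0,1]$ such that $y(\beta\cdot u+\mu\cdot z)\ge\gamma$ almost surely.
\end{description}
We also write $\mu$ for the input direction $(0,\mu)$.

\subsection{Models}
Let $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha\le1$. A network of depth $L\ge2$ with scalar output is
\[
f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad W_1=[\on W\ \ \off W].
\]
For $L=2$ we write $f_\theta(x)=\sum_{j=1}^m a_j\sigma(\omega_j\cdot x)$ with $\omega_j=(w_j,v_j)\in\R^d\times\R^g$. The case $\alpha=1$ is the two-layer linear network.

The loss is $\cl(\theta)=\E\,\ell(yf_\theta(x))$ with $\ell(q)=\ln(1+e^{-q})$. A \emph{gradient flow} is a locally absolutely continuous curve with $\dot\theta\in-\partial\cl(\theta)$ for almost every $t$. All layers are trained.

\paragraph{On-manifold floor} For a given architecture, let $\on\cl=\inf_\theta\E\,\ell(yf_\theta(u,0))$.
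\begin{description}
\item[(A2) On-manifold inseparability.] $\on\cl>0$.
\end{description}
This holds for every architecture if both classes occur and their laws of $u$ are not mutually singular, that is, if their overlapping coefficient is positive. For a finite sample, it says that no network of the architecture classifies all the projections $(u_i,0)$ correctly.

\paragraph{Max-margin problem} This is the problem
\begin{equation}\label{eq:mm}
\min_\theta\ \tfrac12\norm\theta^2\quad\text{subject to}\quad yf_\theta(x)\ge1\ \text{ on the support of }P.
\end{equation}
For a finite sample put $q_i(\theta)=y_if_\theta(x_i)$. A feasible $\theta$ is a \emph{KKT point} if $\theta=\sum_i\lambda_ih_i$ with $h_i\in\partial q_i(\theta)$, $\lambda_i\ge0$ and $\lambda_i(q_i-1)=0$. If a gradient flow reaches a loss below $(\ln2)/n$, then every limit point of $\theta(t)/\norm{\theta(t)}$ is a positive multiple of a KKT point \citep{lyu}.

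\paragraph{Clinging boundaries} The following definition formalizes the picture of \citet{shamir}.
\begin{definition}
A network $f$ is \emph{$\delta$-clinging} (along $\mu$) if, for some $\Lambda>0$:
\begin{enumerate}[label=(\roman*),nosep]
\item $f(x+s\mu)-f(x)\ge\Lambda s$ for all $x$ and all $s\ge0$;
\item $f$ is $\delta\Lambda$-Lipschitz in $\on x$;
\item $|f|\le\delta\Lambda$ on $\ct$.
\end{enumerate}
\end{definition}
For such an $f$, each $x\in\ct$ has a unique height $h(x)$ with $f(x+h(x)\mu)=0$. This height is at most $\delta$ in absolute value and is $\delta$-Lipschitz in $\on x$. So the boundary is a nearly flat sheet lying along the manifold. In particular,
\[
f(x+\rho\mu)>0>f(x-\rho\mu)\qquad\text{for all }x\in\ct\text{ and }\rho>\delta.
\]
The robust accuracy at any radius above $\delta$ is therefore zero, and $\pm\rho\mu$ is a universal perturbation.

\section{Main Results}

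\subsection{Motivation}
To pass the floor, a network must use features of size $\epsilon$, so its off-manifold slope must reach order $1/\epsilon$ somewhere. This alone says nothing about points far from the overlap. If the on-manifold part of the network also grew to order $1/\epsilon$, those points could remain robust.

The standard estimates allow exactly this. Passing the floor takes time at least of order $1/\epsilon$, and in that time the squared norm of any block of weights can grow to order $1/\epsilon$. We must show that the on-manifold weights fail to keep pace, without knowing the distribution or the activation patterns.

We do so by splitting the effective on-manifold weights $(a_jw_j)_j$ into a bounded part and a remainder. At each data point, the remainder either has no effect or acts on an output that is already very large in absolute value. A very confident correct prediction exerts almost no gradient, and a very confident wrong one shrinks the weights. So the remainder cannot drive growth. The growth driven by the bounded part is at most a constant times the length of the trajectory, which is only $O(\epsilon^{-1/2})$ over the relevant period.

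\subsection{Theorems}
In this section $L=2$, and the width $m$ is arbitrary but fixed.

\begin{theorem}[Collapse of the boundary]\label{thm:main}
Assume (A1), (A2) and $\alpha>0$. Fix $B,\eta,\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item There is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and every gradient flow with $\norm{\theta(0)}\le B$,
\[
\eta\le\cl(\theta(t))\le\on\cl-\eta\quad\Longrightarrow\quad f_{\theta(t)}\text{ is $\delta$-clinging}.
\]
Every such time satisfies $t\ge\eta/\epsilon-2B^2$.
\item Fix an initialization in which some neuron has $|a_j|\ge\norm{\omega_j}$ and $a_j\,\mu\cdot v_j>0$. Then, for small $\epsilon$, the loss is at most $\eta$ by time $C\epsilon^{-1}\ln(1/\epsilon)$.
\end{enumerate}
\end{theorem}

The condition in (b) holds with probability $1-2^{-m}$ if the $\omega_j$ are Gaussian and $a_j=\pm\norm{\omega_j}$ with independent fair signs. The size of the overlap does not enter the conclusion: any positive floor makes \emph{every} input vulnerable. The attack direction depends only on the data, so it transfers between independently trained networks.

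\paragraph{Clinging precedes fitting} Since $\eta$ is arbitrary, the boundary has already collapsed when the loss is barely below the floor. The fitting of the overlap happens afterwards, in a thin layer around the manifold. This is the order of events proposed by \citet{shamir}.

\begin{theorem}[The collapse is permanent]\label{thm:finite}
Let $P$ be a finite sample satisfying (A1) and (A2), and fix $B>0$. For all small $\epsilon$:
\begin{enumerate}[label=(\alph*)]
\item Let $\alpha>0$. Along any gradient flow with $\norm{\theta(0)}\le B$, the network is $\epsilon^{1/7}$-clinging at all times with $\cl\le\on\cl/2$. If there is such a time, then $\cl\to0$.
\item Let $\alpha>0$. Every KKT point of \eqref{eq:mm} is $C\epsilon$-clinging, and its robust radius at every training point lies in $[c\epsilon,C\epsilon]$.
\item Let $\alpha=0$. For every KKT point, one of the two shifts $\pm C\epsilon\mu$ sends all of $\ct$ to a single class.
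\end{enumerate}
\end{theorem}

Under (A2), every network of the architecture has robust radius at most $\epsilon$ at some training point. So the limit is optimal up to a constant for the \emph{worst} point, as the max-margin intuition suggests. But every other point ends up with a radius of the same order. The next theorem shows that most points start out much safer, and that small variance alone is harmless.

\begin{theorem}[Robustness before convergence]\label{thm:early}
Let $\alpha>0$, let $\beta_0\in\R^d$ be a unit vector, and let $\gamma_0\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $P(y\,\beta_0\cdot u<\gamma_0)\le\nu$ with $\nu>0$. Fix an initialization in which some neuron has $|a_j|\ge\norm{\omega_j}$ and $a_j\,\beta_0\cdot w_j>0$. There are $T,\rho_0>0$, independent of $\epsilon$, such that at some time $t\le T$ the robust radius is at least $\rho_0$ with probability at least $1-12\nu/(\alpha\gamma_0)$.
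\item Suppose $P$ is a finite sample with $y_i\,\beta_0\cdot u_i\ge\gamma_0$ for all $i$. Then, for every $\epsilon$, every KKT point has robust radius at least $\alpha\gamma_0$ at every training point.
\end{enumerate}
\end{theorem}

\begin{example}[Overlapping hypercubes]\label{ex:cubes}
Take the model of \citet{haldar} with equally likely classes, and let $0<\alpha<1$. The on-manifold features are uniform on $y\cdot[-k,l-k]^d$, where $l=1/(2\sqrt d)$ and $0<k\le l/8$. Append the constant coordinate $1/2$. Given $y$, let $z$ be uniform on a cube on which $y\,\mu\cdot z\ge\gamma$. Then (A1) holds, and $\on\cl\ge(2k/l)^d\ln2$.

Let $\beta_0$ be the unit vector along the diagonal of the cube and put $p=\beta_0\cdot u$. We always have $yp\ge-1/16$, and Hoeffding's inequality gives $P(yp<1/8)\le e^{-d/32}$. Start from an initialization as in Theorems \ref{thm:main}(b) and \ref{thm:early}(a). At the fixed radius $\rho_0/2$, the robust accuracy reaches $1-O(e^{-d/32}/\alpha)$ within a time independent of $\epsilon$. For small $\epsilon$, it then falls to exactly $0$ within time $O(\epsilon^{-1}\ln(1/\epsilon))$.

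Accuracy does not require this. The function
\[
\mu\cdot\off x+(p-\tfrac1{16})_+-(-p-\tfrac1{16})_+
\]
has zero error, and its robust radius is at least $1/23$ with probability at least $1-e^{-d/32}$. It is a network with four neurons, since it is a linear function plus a multiple of $\sigma(p-\frac1{16})-\sigma(-p-\frac1{16})$.
\end{example}

\section{Towards deep networks}

Our first result for deep networks covers every limit direction of a gradient flow that fits the data. It does not assume (A1).

\begin{theorem}[All KKT points, any depth]\label{thm:deepkkt}
Fix any depth, widths and $\alpha\in[0,1]$, and a finite sample satisfying (A2). For all small $\epsilon$, every KKT point of \eqref{eq:mm} satisfies
\[
\norm{\on W}\le C\epsilon^{c}\,\norm{W_1},\qquad \frac1\epsilon\le\prod_{l=1}^L\norm{W_l}\le\frac C\epsilon .
\]
The Lipschitz constant of $f_\theta$ is at least $1/\epsilon$ in $\off x$ and at most $C\epsilon^{c-1}$ in $\on x$.
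\end{theorem}

Hence the radius $|f_\theta(x)|/\mathrm{Lip}(f_\theta)$ certified by the global Lipschitz constant tends to zero uniformly on $\ct$. The proof follows KKT points as $\epsilon$ varies. Along any smooth branch,
\begin{equation}\label{eq:sumrule}
\frac{d}{d\ln\epsilon}\ln\Big(\epsilon\prod_l\norm{W_l}\Big)=\frac{\norm{\on W}^2}{\norm{W_1}^2}.
\end{equation}
Inseparability keeps the logarithm on the left nonnegative. So the on-manifold share has a finite integral over all small scales, and it must vanish.

For global solutions of \eqref{eq:mm} we obtain the full geometric statement, for arbitrary supports and uniformly in the width. A \emph{collision} is a pair $(u,z,+1)$, $(u,z',-1)$ in the support of $P$.

\begin{theorem}[Dichotomy for max-margin networks]\label{thm:deep}
Let $L\ge2$ and $0<\alpha<1$, and let $u$ have a nonzero constant coordinate.
\begin{enumerate}[label=(\alph*)]
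\item Suppose there is no collision. Then there are $m_0$ and $\rho_0>0$ such that, for all $\epsilon$ and all hidden widths at least $m_0$, every solution of \eqref{eq:mm} has robust radius at least $\rho_0$ on the whole support.
\item Suppose there are a unit vector $\mu$ and $\gamma_*>0$ such that $\mu\cdot(z-z')\ge2\gamma_*$ for every collision, and $z-z'=2\gamma_*\mu$ for at least one. Then for every $\delta>0$ there are $m_0$ and $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and all hidden widths at least $m_0$, every solution of \eqref{eq:mm} is $\delta$-clinging.
\end{enumerate}
In both cases solutions exist.
\end{theorem}

If $g=1$ and (A1) holds, then exactly one of (a) and (b) applies.

\paragraph{One collision is enough} Part (b) also applies whenever there is exactly one collision and it has $z\ne z'$. The other points may lie exactly on the manifold, in two well-separated classes of any shape. They are then classified entirely by shallow dimples in the boundary. Removing the colliding pair restores a constant robust radius.

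\section{Discussion and Conclusion}
On-manifold inseparability turns a local need for a faint feature into a global vulnerability. The slow phase identified by \citet{haldar} delays this. For typical inputs, ill-conditioning is therefore protective, and reaching the same limit faster cannot make them robust.

The results have limits. The manifold is flat, as in \citet{melamed} and \citet{haldar}. The thresholds on $\epsilon$ in Theorems \ref{thm:main}, \ref{thm:finite} and \ref{thm:deepkkt} depend on the data and the width, and are not explicit. For general distributions we cover every fixed loss level below the floor, but not the limit $t\to\infty$. At depth three or more, we prove that every input has an adversarial example only for global max-margin solutions. For other KKT points we control the weights and the Lipschitz constants.

We also do not analyze Adam or K-FAC, with which \citet{haldar} observed rising accuracy under PGD attacks during long training. \citet{beemt} trace a similar delayed robustness to floating-point errors in the softmax. Our theorems concern the true decision boundary and do not depend on any attack algorithm.

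\appendix
\section{Proofs}

In Sections \ref{app:dyn}--\ref{app:two} the network has two layers. We write
\[
q=yf_\theta(x),\quad r=\frac1{1+e^{q}},\quad R=\E r,\quad A=\sum_ja_j^2,\quad S=\epsilon\sum_j|a_j|\,\norm{v_j}.
\]
For a gradient flow, $B_j$ is the initial norm of $(a_j,\omega_j)$, so $\sum_jB_j^2\le B^2$. Whenever (A1) is used, we assume $\epsilon\norm\beta\le1$ and put
\[
\kappa=\alpha\gamma/2,\qquad \mu_\epsilon=(\epsilon\beta,\mu).
\]
Then $\norm{\mu_\epsilon}\le2$ and $y\,\mu_\epsilon\cdot x\ge\epsilon\gamma$ almost surely.

\subsection{Dynamics}\label{app:dyn}
The subdifferential of an expectation is contained in the expectation of the subdifferentials \citep[Theorem 2.7.2]{clarke}. So for almost every $t$ there are measurable $s_j(x)\in\partial\sigma(\omega_j\cdot x)\subseteq[\alpha,1]$ with
\begin{equation}\label{eq:flow}
\dot a_j=\E[ry\,\sigma(\omega_j\cdot x)],\qquad \dot\omega_j=a_j\,\E[rys_jx].
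\end{equation}
Note that $\sigma(\omega_j\cdot x)=s_j\,\omega_j\cdot x$. Statements about time derivatives hold for almost every $t$. Part (ii) below is the balancedness law \citep{du}, and part (iv) is the perceptron argument of \citet{brutzkus}.

\begin{lemma}\label{lem:basic}
Along a gradient flow:
\begin{enumerate}[label=(\roman*),nosep]
\item $\dot\cl=-\norm{\dot\theta}^2$ and $\cl\le\cl_0:=1+B^2$.
\item $a_j^2-\norm{\omega_j}^2$ is constant. Hence $\big||a_j|-\norm{\omega_j}\big|\le B_j$, $\norm{W_1}^2\le A+B^2$ and $S\le\epsilon(A+B^2)$.
\item $A(t)\le B^2+t$ and $\cl+\dot A/2\le2\sqrt R$.
\item Under (A1), $\norm{\dot\theta}\ge\kappa\epsilon R\sqrt A$.
\item $\cl\ge\on\cl-S$ and $\cl\ge e^{-S}\on\cl$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For fixed $x$, the derivative of $\omega_j(t)\cdot x$ vanishes almost everywhere on its zero set. So the chain rule holds with any choice of $s_j$. Fubini's theorem and \eqref{eq:flow} give the identity. Initially $|f_\theta|\le B^2$ on the data, which gives the bound.

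(ii) By \eqref{eq:flow}, $a_j\dot a_j=\omega_j\cdot\dot\omega_j$. The constant has absolute value at most $B_j^2$, and the three bounds follow.

(iii) We have $\dot A=2\E[rq]\le1$. Also $\ell(q)+rq=-r\ln r-(1-r)\ln(1-r)\le2\sqrt r$. Take expectations and use Jensen's inequality.

(iv) By \eqref{eq:flow} and (A1),
\begin{equation}\label{eq:perc}
\sgn(a_j)\,\mu_\epsilon\cdot\dot\omega_j\ \ge\ \epsilon\gamma|a_j|\,\E[rs_j]\ \ge\ \max\big(2\kappa\epsilon|a_j|R,\ \gamma\norm{\dot v_j}\big).
\end{equation}
Thus $\norm{\dot\omega_j}\ge\kappa\epsilon|a_j|R$. Square and sum over $j$.

(v) We have $|f_\theta(x)-f_\theta(u,0)|\le S$, and both $\ell$ and $\ln\ell$ are $1$-Lipschitz.
\end{proof}

\begin{lemma}[From weights to the boundary]\label{lem:geom}
Assume (A1) and $\alpha>0$. Suppose that at some time of a gradient flow, $\sqrt A\ge8B/\kappa$ and $\norm{\on W}\le\zeta\sqrt A$ with $\zeta\le\kappa/4$. Then $f_\theta$ is $(\zeta+2\epsilon)/\kappa$-clinging.
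\end{lemma}
\begin{proof}
Take a neuron with $a_j\ne0$. Let $t_0$ be the last earlier time at which $a_j=0$, or $t_0=0$ if there is none. In both cases $\norm{\omega_j(t_0)}\le B_j$. Integrating \eqref{eq:perc} from $t_0$ gives $\sgn(a_j)\,\mu_\epsilon\cdot\omega_j\ge\gamma\norm{v_j}-3B_j$, and so
\[
\sgn(a_j)\,\mu\cdot v_j\ge\gamma\norm{v_j}-\norm{w_j}-3B_j .
\]
Every difference quotient of $f_\theta$ along $\mu$ has the form $\sum_jd_ja_j\,\mu\cdot v_j$ with $d_j\in[\alpha,1]$. Since $\norm{v_j}\ge|a_j|-\norm{w_j}-B_j$ and $2\kappa\le1$, it is at least
\[
\sum_j|a_j|\big(2\kappa|a_j|-2\norm{w_j}-4B_j\big)\ge2\kappa A-2\zeta A-4B\sqrt A\ge\kappa A .
\]
The Lipschitz constants in $\on x$ and $\off x$ are at most $\zeta A$ and $\sqrt A\,\norm{W_1}\le2A$. Since $f_\theta(0)=0$, we get $|f_\theta|\le(\zeta+2\epsilon)A$ on $\ct$. Take $\Lambda=\kappa A$.
\end{proof}

\subsection{Growth of the on-manifold weights}\label{app:growth}
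Let $\xi_j=a_jw_j$ and $\xi=(\xi_j)_j\in\R^{md}$. For $s\in[\alpha,1]^m$ and $u\in\R^d$, define the linear functional
\[
\phi_{s,u}(\xi)=\sum_js_j\,\xi_j\cdot u .
\]
Say that neuron $j$ has a \emph{kink} at a data point if $\omega_j\cdot x=0$. For every choice of subgradients $s$ at $x$,
\begin{equation}\label{eq:lin}
|f_\theta(x)-\phi_{s,u}(\xi)|\le S,\qquad\text{and}\qquad|\xi_j\cdot u|\le S\ \text{ if $j$ has a kink}.
\end{equation}
Let $\bar s\in\{\alpha,1\}^m$ be $s$ with the entries at kinks replaced by $1$. It is also a choice of subgradients.

Put $G_j=\E[rys_ju]$. Then $\dot w_j=a_jG_j$, and for every $\Delta\in\R^{md}$,
\begin{equation}\label{eq:growth}
\tfrac12\tfrac d{dt}\norm{\on W}^2=\langle\xi,G\rangle,\qquad\langle\Delta,G\rangle=\E[ry\,\phi_{s,u}(\Delta)].
\end{equation}

The next lemma is an elementary fact about sequences going to infinity, of the kind studied systematically by \citet{dudik}.

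\begin{lemma}\label{lem:subseq}
Every sequence in $\R^N$ has a subsequence $\xi^k$ for which there is a bounded sequence $\hat\xi^k$ with the following property. Each linear functional $\phi$ is either \emph{preserved}, meaning $\phi(\hat\xi^k)=\phi(\xi^k)$ for all $k$, or \emph{divergent}, meaning $|\phi(\xi^k)|\to\infty$.
\end{lemma}
\begin{proof}
Choose a subsequence that maximizes the dimension of the subspace $E=\{p:\sup_k|\langle p,\xi^k\rangle|<\infty\}$. Let $\hat\xi^k$ be the orthogonal projection of $\xi^k$ onto $E$. It is bounded, and every $p\in E$ is preserved. If some $p\notin E$ were not divergent, a further subsequence would enlarge $E$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $\Phi$ be a finite set of linear functionals on $\R^N$. There is $H$ such that, for all $\xi$ and $M>0$, some $\hat\xi$ with $\norm{\hat\xi}_\infty\le HM$ satisfies, for each $\phi\in\Phi$,
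\[
\phi(\hat\xi)=\phi(\xi)\qquad\text{or}\qquad|\phi(\xi)|>M\ \text{ and }\ |\phi(\hat\xi)|\le|\phi(\xi)|/2 .
\]
\end{lemma}
\begin{proof}
By scaling, take $M=1$. If no $H$ works, choose $\xi^k$ for which $H=k$ fails. For large $k$ in the subsequence of Lemma \ref{lem:subseq}, the vector $\hat\xi^k$ meets all the requirements, a contradiction.
\end{proof}

For a finite sample, we let $\Phi$ consist of the coordinates of $\xi$, the functionals $\xi_j\cdot u_i$, and the functionals $\phi_{s,u_i}$ with $s\in\{\alpha,1\}^m$. This set does not depend on $\epsilon$. Take $M\ge S$ and put $\Delta=\xi-\hat\xi$. By \eqref{eq:lin}, $\Delta_j\cdot u_i=0$ at every kink. So for any subgradients $s$ at $x_i$,
\begin{equation}\label{eq:kink}
\phi_{s,u_i}(\Delta)=\phi_{\bar s,u_i}(\Delta).
\end{equation}

\begin{lemma}[Growth bound]\label{lem:key}
Fix $P$, $m$, $\alpha$ and $B$. The following hold for every $\epsilon$ and every gradient flow with $\norm{\theta(0)}\le B$.
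\begin{enumerate}[label=(\alph*)]
\item For all $K,\tau>0$ there is $C_{K,\tau}$, independent of $\epsilon$ and of the flow, such that whenever $S\le K$,
\[
\langle\xi,G\rangle\le\tau+C_{K,\tau}\norm{\dot\theta}.
\]
\item If $P$ is a finite sample, then for all $M\ge\max(1,S)$,
\[
\langle\xi,G\rangle\le2e^{S-M/2}+C\sqrt M\,\norm{\dot\theta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The bounded part.} Suppose that each coordinate of $\hat\xi$ satisfies $|\hat\xi_{jp}|\le\min(|\xi_{jp}|,H)$. We claim that $|\hat\xi_{jp}|\le(\sqrt H+B)|a_j|$. If $|a_j|\ge\sqrt H$, this follows from $H\le\sqrt H|a_j|$. Otherwise it follows from $\norm{w_j}\le|a_j|+B\le\sqrt H+B$. Since $\dot w_j=a_jG_j$, we obtain
\begin{equation}\label{eq:bounded}
\langle\hat\xi,G\rangle\le(\sqrt H+B)\sqrt{md}\,\norm{\dot\theta}.
\end{equation}

\emph{(a)} Suppose no constant works. Choose states $(\epsilon^k,\theta^k,s^k)$ with $S\le K$ that violate the inequality with the constant $k$. Pass to the subsequence of Lemma \ref{lem:subseq} and put $\Delta^k=\xi^k-\hat\xi^k$. Each coordinate is preserved or divergent, so \eqref{eq:bounded} applies for large $k$ with a fixed $H$. Hence, for large $k$,
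\begin{equation}\label{eq:contra}
\E I_k>\tau,\qquad\text{where }I_k=r^ky\,\phi_{s^k,u}(\Delta^k).
\end{equation}
Let $H'=\sup_k\sum_j\norm{\hat\xi_j^k}$ and
\[
\chi(o)=(o+H')_+\min(1,e^{K-o}).
\]
This function is bounded and tends to $0$ as $|o|\to\infty$. By \eqref{eq:lin} and $r\le\min(1,e^{-q})$, every choice $s$ of subgradients for $\theta^k$ satisfies
\begin{equation}\label{eq:chi}
r^ky\,\phi_{s,u}(\Delta^k)\le\chi\big(y\,\phi_{s,u}(\xi^k)\big).
\end{equation}
In particular, the $I_k$ are uniformly bounded above.

Now fix $(u,z,y)$ and a neuron $j$. If the functional $\xi_j\cdot u$ is preserved, then $\Delta_j^k\cdot u=0$. If it is divergent, then by \eqref{eq:lin} the neuron has no kink for large $k$. So, for large $k$, we may replace $s^k$ by $\bar s^k$ in $I_k$.

The pattern $\bar s^k$ takes finitely many values $s$. If $\phi_{s,u}$ is preserved, then $I_k=0$ for the large $k$ with $\bar s^k=s$. If it is divergent, the right side of \eqref{eq:chi} tends to $0$. Thus $\limsup_kI_k\le0$ pointwise. Fatou's lemma gives $\limsup_k\E I_k\le0$, contradicting \eqref{eq:contra}.

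\emph{(b)} Take $\hat\xi$ from Lemma \ref{lem:trunc}. By \eqref{eq:bounded}, $\langle\hat\xi,G\rangle\le C\sqrt M\norm{\dot\theta}$. At the $i$-th point put $o=y_i\phi_{\bar s,u_i}(\xi)$. By \eqref{eq:kink}, either $y_i\phi_{s,u_i}(\Delta)=0$, or $|o|>M$ and $y_i\phi_{s,u_i}(\Delta)$ lies between $o/2$ and $3o/2$. So the integrand in \eqref{eq:growth} is positive only if $o>M$. In that case it is at most $\frac32oe^{S-o}\le2e^{S-M/2}$.
\end{proof}

\subsection{Two-layer theorems}\label{app:two}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $\eta\le\cl(\theta(t))\le\on\cl-\eta$. Lemma \ref{lem:basic}(v) gives $S(t)\ge\eta$, so $A(t)\ge\eta/\epsilon-B^2$ and $t\ge\eta/\epsilon-2B^2$. For small $\epsilon$ we have $A(t)\ge\eta/(2\epsilon)$.

Fix $b\in(0,\eta/2)$ and take $\epsilon<b/B^2$. Let $t_1$ be the last time before $t$ at which $A=b/\epsilon$. On $[t_1,t]$ we have $A\ge b/\epsilon$ and $\cl\ge\eta$. Choose $C_\eta$ such that $4\sqrt R\le\eta+C_\eta R^2$ for all $R\in[0,1]$. By Lemma \ref{lem:basic}(iii), (iv) and (i), on this interval
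\[
\eta+\dot A\le C_\eta R^2\le\frac{C_\eta}{\kappa^2b\,\epsilon}\,(-\dot\cl).
\]
Integrate from $t_1$ to any $t'\in[t_1,t]$. Both $\eta(t'-t_1)$ and $A(t')-A(t_1)$ are nonnegative, so each is at most $C_\eta\cl_0/(\kappa^2b\epsilon)$. Hence there is $K$, depending only on $\eta,b,\kappa,B$, such that
\[
t-t_1\le K/\epsilon\qquad\text{and}\qquad S\le K\ \text{ on }[t_1,t].
\]
By Cauchy--Schwarz and Lemma \ref{lem:basic}(i), $\int_{t_1}^t\norm{\dot\theta}\le\sqrt{K\cl_0/\epsilon}$. Apply Lemma \ref{lem:key}(a) with $\tau=b/K$ and integrate \eqref{eq:growth}. For small $\epsilon$,
\[
\norm{\on W(t)}^2\le\Big(\frac b\epsilon+B^2\Big)+\frac{2b}\epsilon+2C_{K,\tau}\sqrt{\frac{K\cl_0}\epsilon}\le\frac{4b}\epsilon\le\frac{8b}\eta A(t).
\]
Choose $b$ so that $\zeta=\sqrt{8b/\eta}\le\kappa\min(1/4,\delta/2)$. For small $\epsilon$, Lemma \ref{lem:geom} shows that the network is $\delta$-clinging. No threshold on $\epsilon$ depended on the flow or on $t$.

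(b) The given neuron keeps $|a_j|\ge\norm{\omega_j}$. Hence $|\dot a_j|\le\sqrt2|a_j|$, and $a_j$ keeps its sign. Let $p=\sgn(a_j)\,\mu_\epsilon\cdot\omega_j$. For small $\epsilon$ we have $p(0)\ge c$, and always $p\le2|a_j|\le2\sqrt{B^2+t}$. By \eqref{eq:perc}, $p$ is nondecreasing and $\dot p\ge\kappa\epsilon Rp$. Therefore $\int_0^tR\le C\epsilon^{-1}\ln(2+t)$. The loss is nonincreasing, so integrating Lemma \ref{lem:basic}(iii) gives
\[
\cl(\theta(t))\le\frac{B^2}{2t}+\frac2t\int_0^t\sqrt R\le\frac{B^2}{2t}+C\sqrt{\frac{\ln(2+t)}{\epsilon t}} .
\]
This is at most $\eta$ at $t=C'\epsilon^{-1}\ln(1/\epsilon)$ for a large enough $C'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
(a) Each point has loss at most $n\cl_0$, and $r=1-e^{-\ell}\ge\ell/(1+\ell)$. So $R\ge c\cl$. Put $\psi=1+\ln(\cl_0/\cl)\ge1$. Lemma \ref{lem:basic}(i) and (iv) give
\begin{equation}\label{eq:psi}
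\dot\psi=\norm{\dot\theta}^2/\cl\ge c\epsilon\sqrt A\,\norm{\dot\theta},\qquad\dot\psi\ge c\epsilon^2A\cl .
\end{equation}
Since $\dot A\le2\sqrt A\norm{\dot\theta}$, the first inequality yields $\epsilon A\le C\psi$, and hence $S\le C\psi$. In the other direction, Lemma \ref{lem:basic}(v) yields $\psi\le\epsilon A+C$.

Let $\cl(\theta(t))\le\on\cl/2$. Then $S(t)\ge\ln2$, so for small $\epsilon$ we have $\epsilon A(t)\ge1/2$ and $\psi(t)\le C\epsilon A(t)$. Let $t_1$ be the last time before $t$ at which $A=\epsilon^{-2/3}$. On $[t_1,t]$ we have $\psi\le\epsilon A+C\le C\epsilon^{2/3}A$. So \eqref{eq:psi} gives
\[
\sqrt\psi\,\norm{\dot\theta}\le C\epsilon^{-2/3}\dot\psi,\qquad\epsilon^2e^{-\psi}\le C\dot\psi .
\]
Apply Lemma \ref{lem:key}(b) with $M=2S+2\psi+4\ln(1/\epsilon)\le C\psi\ln(1/\epsilon)$. Then $e^{S-M/2}=\epsilon^2e^{-\psi}$, and
\[
\tfrac d{dt}\norm{\on W}^2\le C\epsilon^{-2/3}\sqrt{\ln(1/\epsilon)}\ \dot\psi\qquad\text{on }[t_1,t].
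\]
Since $\norm{\on W(t_1)}^2\le\epsilon^{-2/3}+B^2$, we conclude that
\[
\norm{\on W(t)}^2\le C\epsilon^{-2/3}\sqrt{\ln(1/\epsilon)}\,\psi(t)\le C\epsilon^{1/3}\sqrt{\ln(1/\epsilon)}\,A(t).
\]
By Lemma \ref{lem:geom}, the network is $\epsilon^{1/7}$-clinging for small $\epsilon$. From time $t$ on we have $\epsilon A\ge1/2$, so \eqref{eq:psi} gives $\dot\cl\le-c\epsilon\cl^2$. Thus $\cl\to0$.

(b) and (c). The first step is a relative of the fact that weighted least-squares solutions are bounded uniformly in the weights \citep{stewart}. At a KKT point there are subgradients $s_i=(s_{ij})_j$ with
\begin{equation}\label{eq:kkt}
a_j=\sum_i\lambda_iy_i\sigma(\omega_j\cdot x_i),\qquad\omega_j=a_j\sum_i\lambda_iy_is_{ij}x_i .
\end{equation}
So $\xi_j=a_j^2G_j$, where now $G_j=\sum_i\lambda_iy_is_{ij}u_i$. Apply Lemma \ref{lem:trunc} with $M=1+S$. If $\lambda_i>0$, then $q_i=1$, so $|\phi_{\bar s_i,u_i}(\xi)|\le M$ by \eqref{eq:lin}. By \eqref{eq:kink}, $\phi_{s_i,u_i}(\Delta)=0$. Hence $\langle\Delta,G\rangle=0$.

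Every nonzero coordinate of $\Delta$ has the same strict sign as the corresponding coordinate of $\xi$, and hence of $G$. It follows that $\Delta=0$, and so $\norm\xi_\infty\le H(1+S)$.

By (A2), some $i$ has $y_if_\theta(u_i,0)\le0$. Since $q_i\ge1$, this forces $S\ge1$. We conclude that
\begin{equation}\label{eq:xi}
\sum_j\norm{\xi_j}\le CS,\qquad|f_\theta(x+x')-f_\theta(x')|\le CS\quad\text{for all }x\in\ct\text{ and all }x'.
\end{equation}
Next, \eqref{eq:kkt} and (A1) give
\[
a_j\,\mu_\epsilon\cdot\omega_j\ge\epsilon\gamma a_j^2\sum_i\lambda_is_{ij}\ge\gamma|a_j|\norm{v_j},\qquad\text{so}\qquad a_j\,\mu\cdot v_j\ge\gamma|a_j|\norm{v_j}-\norm{\xi_j}.
\]

If $\alpha>0$, every difference quotient along $\mu$ is at least $\alpha\gamma S/\epsilon-CS$. For small $\epsilon$ this is at least $\kappa S/\epsilon$. By \eqref{eq:xi}, the network is $C\epsilon$-clinging. For the lower bound on the radius, $q_i\ge1$ and $f_\theta$ is $C/\epsilon$-Lipschitz by Theorem \ref{thm:deepkkt}, which is proved independently below.

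If $\alpha=0$, then for small $\epsilon$ and $\rho>0$,
\[
f_\theta(\rho\mu)-f_\theta(-\rho\mu)=\rho\sum_ja_j\,\mu\cdot v_j\ge\frac{\rho\gamma S}{2\epsilon}.
\]
So one of $|f_\theta(\pm\rho\mu)|$ is at least $\rho\gamma S/(4\epsilon)$. For $\rho=C'\epsilon$ with $C'$ large, this exceeds the bound in \eqref{eq:xi}. The sign of $f_\theta$ is then constant on the shifted slab.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:early}]
Both parts use the perceptron argument. \citet{freicao} give a version of it with noisy labels.

(a) As in the proof of Theorem \ref{thm:main}(b), the given neuron keeps $|a_j|\ge\norm{\omega_j}$ and keeps the sign of $a_j$. Let $p=\sgn(a_j)\,\beta_0\cdot w_j\le|a_j|$. By \eqref{eq:flow},
\[
\dot p\ge|a_j|\big(\alpha\gamma_0(R-\nu)-\nu\big)\ge|a_j|(\alpha\gamma_0R-2\nu).
\]
If $R\ge3\nu/(\alpha\gamma_0)$ throughout $[0,T]$, then $p(0)e^{\nu T}\le p(T)\le\sqrt{B^2+T}$. This is false for some $T$ that depends only on $\nu$, $p(0)$ and $B$. So at some $t\le T$ we have $R<3\nu/(\alpha\gamma_0)$, and
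\[
P(q\le1)\le(1+e)R\le\frac{12\nu}{\alpha\gamma_0}.
\]
At that time, the Lipschitz constant of $f_\theta$ is at most $A+B^2\le2B^2+T$. Take $\rho_0=1/(2B^2+T)$.

(b) By \eqref{eq:kkt}, $\norm{\omega_j}=|a_j|$ and $A=\sum_i\lambda_i$. For a neuron with $a_j\ne0$,
\[
|a_j|\ge|\beta_0\cdot w_j|\ge|a_j|\,\alpha\gamma_0A .
\]
So the Lipschitz constant is at most $A\le1/(\alpha\gamma_0)$, while $q_i\ge1$.
\end{proof}

\subsection{Deep networks}

\begin{proof}[Proof of Theorem \ref{thm:deepkkt}]
We use three standard facts. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,\epsilon_1)$ is $C^1$ near $0$, and there it is either zero or asymptotic to a nonzero multiple of a power of $\epsilon$. For both, see \citet{dries}. Finally, let $Q$ be locally Lipschitz and semialgebraic, and let $\varphi$ be an absolutely continuous curve. Then, almost everywhere, $(Q\circ\varphi)'=\langle h,\varphi'\rangle$ for all $h\in\partial Q(\varphi)$ \citep[Theorem 5.8]{davis}.

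\emph{Step 1: a single KKT point.} Each $q_i$ is positively homogeneous of degree one in each layer. Euler's identity passes to Clarke subgradients by limits and convex combinations. Therefore $\norm{W_l}^2=\sum_i\lambda_i$ for every $l$. Define
\[
N=\epsilon\prod_l\norm{W_l}=\epsilon\big(\norm\theta^2/L\big)^{L/2},\qquad\zeta=\frac{\norm{\on W}^2}{\norm{W_1}^2}.
\]
By (A2), some $i$ has $y_i\big(f_\theta(u_i,\epsilon z_i)-f_\theta(u_i,0)\big)\ge1$. So the Lipschitz constant in $\off x$ is at least $1/\epsilon$, and $N\ge1$.

\emph{Step 2: a branch of KKT points.} The tuples $(\epsilon,\theta,\lambda,h)$ that satisfy the KKT conditions form a semialgebraic set. Take any semialgebraic selection of them over an interval $(0,\epsilon_1]$. After decreasing $\epsilon_1$, it is $C^1$, and each $\lambda_i$ is either always zero or always positive.

Let $\Pi$ be the projection onto the block $\off W$, and let $D_\epsilon$ multiply that block by $\epsilon$. Then $q_i(\theta)=Q_i(D_\epsilon\theta)$, where $Q_i(\theta)=y_if_\theta(u_i,z_i)$ does not depend on $\epsilon$. Thus $D_\epsilon^{-1}h_i\in\partial Q_i(D_\epsilon\theta)$. With primes denoting $d/d\epsilon$,
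\[
(D_\epsilon\theta)'=D_\epsilon\big(\theta'+\Pi\theta/\epsilon\big).
\]
If $\lambda_i>0$, then $Q_i(D_\epsilon\theta)\equiv1$. The chain rule gives $\langle h_i,\theta'+\Pi\theta/\epsilon\rangle=0$ almost everywhere. Multiply by $\lambda_i$ and sum over $i$:
\[
\langle\theta,\theta'\rangle=-\norm{\off W}^2/\epsilon .
\]
Since $\norm\theta^2=L\norm{W_1}^2$, this says that $(\ln N)'=\zeta/\epsilon$, which is \eqref{eq:sumrule}. So $1\le N(\epsilon)\le N(\epsilon_1)$, and
\[
\int_0^{\epsilon_1}\zeta(\epsilon)\,\frac{d\epsilon}\epsilon\le\ln N(\epsilon_1)<\infty .
\]
As $\zeta$ is semialgebraic, it follows that $\zeta\le C\epsilon^{2c}$ near $0$.

\emph{Step 3: all KKT points.} By semialgebraicity, KKT points exist either for all small $\epsilon$ or for no small $\epsilon$. In the second case there is nothing to prove. In the first, let $\zeta^*(\epsilon)$ and $N^*(\epsilon)\le\infty$ be the suprema of $\zeta$ and $N$ over all KKT points. Apply Step 2 to one selection with $\zeta\ge\zeta^*/2$, and to another with $N\ge\min(N^*/2,1/\epsilon)$. This gives $\zeta^*\le C\epsilon^{2c}$ and $N^*\le C$ for small $\epsilon$. Finally, the Lipschitz constant in $\on x$ is at most $\sqrt\zeta\,N/\epsilon$.
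\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
The support of $P$ is compact. Let $U$ be its projection onto the coordinates $u$. Two-layer networks are dense in $C(U)$, because $\sigma$ is not a polynomial and $u$ has a constant coordinate \citep{leshno}. Problem \eqref{eq:mm} has a solution whenever it is feasible. Rescaling the layers and using the AM--GM inequality shows that every solution also minimizes $\prod_l\norm{W_l}$ among feasible networks. Padding with zero neurons preserves feasibility.

(a) The two classes project to disjoint compact subsets of $U$. So some two-layer network of $u$ alone classifies them with a positive margin. Composing with $\sigma$ a further $L-2$ times and rescaling gives a feasible network that does not depend on $\epsilon$. Its product of layer norms bounds the Lipschitz constant of every solution. Since $yf\ge1$ on the support, the claim follows.

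(b) \emph{Step 1: a comparison network.} Fix $\eta\in(0,1/4)$. For each $u_0\in U$, the hypothesis gives a number $b$ such that $y(\mu\cdot z-b)\ge\gamma_*$ at all points of the support above $u_0$. By compactness, $y(\mu\cdot z-b)>(1-\eta)\gamma_*$ at all points above a neighborhood of $u_0$. A partition of unity gives a continuous function $\varphi$ with
\[
y\big(\mu\cdot z-\varphi(u)\big)>(1-\eta)\gamma_*\qquad\text{on the support}.
\]
By density, we may take $\varphi$ to be a two-layer network. Let $K\ge\max(1,\sup_U|\varphi|)$ and write
\[
\mu\cdot\off x-\epsilon\varphi(u)=\big(\mu\cdot\off x+K\epsilon\big)-\epsilon\big(K+\varphi(u)\big).
\]
Both brackets are nonnegative on the data, so they pass through $\sigma$ unchanged. Compute the first with one first-layer neuron of norm $1+O(\epsilon^2)$, followed by unit weights. Compute the second term with a fixed parallel subnetwork, each of whose layers is multiplied by $\epsilon^{1/L}$. The widths $m_0$ needed for this do not depend on $\epsilon$.

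This network has margin at least $(1-\eta)\gamma_*\epsilon$, and the product of its layer norms tends to $1$ as $\epsilon\to0$. So, for $\epsilon\le\epsilon_0$ and all widths at least $m_0$, the problem is feasible and every solution satisfies
\[
\prod_l\norm{W_l}\le\frac1{(1-2\eta)\gamma_*\epsilon}.
\]

\emph{Step 2: the layers of a solution are nearly of rank one.} Rescale a solution so that $\norm{W_l}=1$ for all $l$, and call the resulting function $f$. Its margin is at least $(1-2\eta)\gamma_*\epsilon$. For any $x,x'$ there are diagonal matrices $D_l$, with diagonal entries in $[\alpha,1]$, such that
\begin{equation}\label{eq:secant}
f(x)-f(x')=W_LD_{L-1}W_{L-1}\cdots D_1W_1(x-x').
\end{equation}
Apply this to the collision with $x-x'=2\gamma_*\epsilon\mu$. Put $D_L=1$, $p_0=\mu$ and $p_l=D_lW_lp_{l-1}$. Then $p_L\ge1-2\eta$. The norms of the $p_l$ are nonincreasing, so they all lie in $[1-2\eta,1]$.

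Let $e_l=p_l/\norm{p_l}$, so that $e_0=\mu$ and $e_L=1$. With $k_l=W_le_{l-1}$, and using $D_l\succeq D_l^2$,
\[
e_l^\top W_le_{l-1}=\frac{k_l^\top D_lk_l}{\norm{D_lk_l}}\ge\norm{D_lk_l}=\frac{\norm{p_l}}{\norm{p_{l-1}}}\ge1-2\eta .
\]
Hence $\norm{W_l-e_le_{l-1}^\top}\le2\sqrt\eta$ for every $l$.

\emph{Step 3: conclusion.} Now take arbitrary $x,x'$ in \eqref{eq:secant}, and replace the layers one at a time by $e_le_{l-1}^\top$. The row vector that multiplies $x-x'$ changes by at most $2L\sqrt\eta$ in norm. It becomes
\[
\Big(\prod_{l<L}e_l^\top D_le_l\Big)\mu^\top,
\]
and the scalar factor is at least $\alpha^{L-1}$.

So the slope of $f$ along $\mu$ is everywhere at least $\Lambda=\alpha^{L-1}-2L\sqrt\eta$. Its Lipschitz constant in $\on x$ is at most $2L\sqrt\eta$, and $|f|\le2L\sqrt\eta+\epsilon$ on $\ct$. Choosing first $\eta$ and then $\epsilon_0$ small enough makes $f$ $\delta$-clinging.
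\end{proof}

\end{document}
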